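\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\vs{\vskip 0.25cm}
\def\E{{\bf E}\,}
\def\Pr{{\bf P}}
\def\T{{\rm Tr}\,}
\def\CF{{\cal F}}
\def\CQ{{\cal Q}}
\def\CS{{\cal S}}
\def\CT{{\cal T}}
\def\a{\alpha}
\def\b{\beta}
\def\g{\gamma}
\def\d{\delta}
\def\k{\kappa}
\def\l{\lambda}
\def\s{\sigma}
\def\z{\zeta}
\def\vep{\varepsilon}
\def\HS{{\rm HS}}

\begin{document}

\title{Stars of Large Entries and Extreme Eigenvalues\\ of Truncated Wigner Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real symmetric $n\times n$ Wigner matrices whose entries have an even density with a power tail of index $\a<4$ and are replaced by zero outside $(-U_n,U_n)$. Here $U_n=cn^\b$, $\b\ge1/2$ and $\k=\a\b-1\in(0,1)$. Stars of entries of order $U_n$ are known to make averaged high moments diverge. In our range, stars with $D=\lceil 1/\k\rceil-1$ edges occur in a typical matrix.

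Suppose that $1/\k$ is not an integer and, if $\b=1/2$, that $c^2D$ exceeds the variance of the entries. We prove that the extreme eigenvalues are produced by these stars and have Poisson statistics. The spectral norm has Weibull fluctuations of index $D$ unless $1/2<\k\le\a/(\a+2)$. Inside this window the fluctuations are Fr\'echet of index $\a/2-1$, and at its right end an interpolating law appears. For $\b=1/2$ this end is $\a=1+\sqrt5$. When one of the two suppositions fails, we find the norm to first order only.
\end{abstract}
\vs

{\it Running title:} Stars and Extreme Eigenvalues

\section{Truncated Wigner ensembles with heavy tails}

Let $\{a_{ij},\,1\le i\le j\}$ be independent real random variables with a common symmetric distribution $F$, and let $a_{ji}=a_{ij}$. We write $v^2=\E a_{ij}^2$ when this is finite. Given a level $U_n$, the truncated Wigner matrix has the entries
$$
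\hat A^{(n)}_{ij}=\frac1{\sqrt n}\,\hat a_{ij},\qquad \hat a_{ij}=a_{ij}{\bf 1}\{|a_{ij}|<U_n\},\qquad i,j=1,\dots,n.
\eqno(1.1)
$$

In paper \cite{K}, Khorunzhiy showed that $(2v)^{-2s}\,\E\T(\hat A^{(n)})^{2s}$ diverges when $s$ is of order $n^{2/3}$ and $U_n=2n^{1/6+\epsilon}$, for a class of laws with infinite twelfth moment. His walks go back and forth over a {\it core}, a star whose $D$ edges carry entries of order $U_n$. The divergence comes from a high power of
$$
DU_n^2/n.
\eqno(1.2)
$$
These stars are rare events that affect the expectation only. Indeed, the laws of \cite{K} have a finite fourth moment, so the norm of the Wigner matrix tends to $2v$ \cite{BY} and its largest eigenvalue obeys the Tracy--Widom law \cite{LY}.

In the present note we ask when such cores occur in a {\it typical} matrix (1.1), and what its extreme eigenvalues then look like. This leads to laws with infinite fourth moment. We assume that $F$ has a density for large $|x|$ and that
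$$
F'(x)=(1+o(1))\,\frac{\a K}{2}\,|x|^{-\a-1},\quad |x|\to\infty,\qquad 0<\a<4,\ \ K>0.
\eqno(1.3)
$$
Let $U_n=cn^\b$ with $c>0$. If $\a>2$ and $0<\b<1/2$, then $\|\hat A^{(n)}\|\to2v$ in probability, for instance by \cite{BH}. If $\b>2/\a$, the truncation typically changes no entry. The largest eigenvalues then follow the largest entries, with the Fr\'echet law of index $\a$ \cite{S,ABP}. We study the range
$$
\b\ge1/2,\qquad \k:=\a\b-1\in(0,1).
\eqno(1.4)
$$
For $2<\a<4$ it consists of all $\b$ with $1/2\le\b<2/\a$.

It is convenient to work with the matrix $X=(\sqrt n/U_n)\hat A^{(n)}$, whose entries lie in $(-1,1)$. Its eigenvalues are denoted by $\l_1\ge\dots\ge\l_n$. We put
$$
\rho=\a/2,\qquad p=nKU_n^{-\a}=Kc^{-\a}n^{-\k},\qquad D=\lceil1/\k\rceil-1,\qquad \s_n^2=n\,\E X_{12}^2 .
$$
Then $\s_n\to\s$, where $\s=v/c$ if $\b=1/2$ and $\s=0$ if $\b>1/2$. We also put
$$
\ell_n=\sqrt D+\frac{\s_n^2}{\sqrt D},\qquad \g=\frac{D-\s^2}{2D^{3/2}},\qquad
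b_n=\begin{cases} n\rho p/2,& D=1,\\ n(\rho p)^D/(D!)^2,& D\ge2.\end{cases}
$$
For $\k\ne1/2$ we define a scale $\vep_n$ and a function $\Lambda$ in three cases:
$$
\begin{array}{llll}
({\rm W})& \k<\frac12\ \hbox{ or }\ \k>\frac{\a}{\a+2}: & \vep_n=b_n^{-1/D}, & \Lambda(x)=(-x)_+^D;\\[2mm]
({\rm S})& \frac12<\k=\frac{\a}{\a+2}: & \vep_n=b_n^{-1}, & \Lambda(x)=\E(\CS-x)_+;\\[2mm]
({\rm F})& \frac12<\k<\frac{\a}{\a+2}: & \vep_n=\big(\frac{2pb_n}{\rho-1}\big)^{1/(\rho-1)},\quad & \Lambda(x)=x^{1-\rho}.
\end{array}
$$
In cases (S) and (F) one has $D=1$ and $1<\rho<2$. The variable $\CS$ is the centered stable variable with
$$
\ln\E e^{{\rm i}t\CS}=h\int_0^\infty\big(e^{{\rm i}ty}-1-{\rm i}ty\big)\frac{\rho\,dy}{y^{\rho+1}},\qquad h=2(\rho/2)^\rho(Kc^{-\a})^{1+\rho}.
$$
We call every real $x$ {\it admissible} in cases (W) and (S), and every $x>0$ in case (F). The following statement is the principal result of the note.

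\vs
{\bf Theorem 1.} {\it Assume (1.3) and (1.4). Suppose that $1/\k$ is not an integer and that $D>\s^2$. Then the following holds for every fixed $k$ as $n\to\infty$.

(a) The variables $(\l_j-\ell_n)/(\g\vep_n)$, $j\le k$, converge jointly in distribution to the $k$ largest points of the Poisson process on the admissible set that has $\Lambda(x)$ points in $(x,\infty)$ on average.

(b) $(\l_k+\l_{n+1-k})/\vep_n\to0$ in probability. Hence for every admissible $x$,
$$
\Pr\big\{\|X\|\le\ell_n+\g\vep_nx\big\}\to e^{-\Lambda(x)}.
\eqno(1.5)
$$

(c) Let $\psi$ be a unit eigenvector for $\l_k$. There are distinct random indices $\z,\xi_1,\dots,\xi_D$ such that, in probability,}
$$
|X_{\z\xi_j}|\to1,\qquad \psi(\z)^2\to\frac12\Big(1-\frac{\s^2}D\Big),\qquad \psi(\xi_j)^2\to\frac1{2D}\Big(1-\frac{\s^2}D\Big).
$$

The condition $D>\s^2$ is automatic for $\b>1/2$. For $\b=1/2$ it says that the quantity (1.2) exceeds $v^2$. The next statement describes the first order, including the cases left out of Theorem 1. Let $f(\theta)=\theta+\s^2/\theta$ for $\theta>\s$, and $f(\theta)=2\s$ for $0\le\theta\le\s$.

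\vs
{\bf Theorem 2.} {\it Assume (1.3) and (1.4). If $1/\k$ is not an integer, then $\|X\|\to f(\sqrt D)$ in probability. If $1/\k=D+1$, then $\|X\|$ converges in distribution to $f(\Theta)$, where $\Theta\ge\sqrt D$ and, for $t>\sqrt D$,
$$
-\ln\Pr\{\Theta\le t\}=\frac{(\rho Kc^{-\a})^{D+1}}{(D+2)!}\sum_{\CT}\int_{(0,1)^{D+1}}{\bf 1}\{\|\CT(y)\|>t\}\prod_e\frac{dy_e}{y_e^{\rho+1}}.
\eqno(1.6)
$$
The sum runs over the trees on $\{1,\dots,D+2\}$, and $\CT(y)$ is the adjacency matrix of $\CT$ with the weight $\sqrt{y_e}$ on the edge $e$.}
\vs

We end this section with the closest earlier work. Biroli, Bouchaud and Potters \cite{BBP} explained how a single large entry creates an outlier through the map $f$. For untruncated matrices with $\a=4$, the resulting deformed Fr\'echet law was proved by Diaconu \cite{D} and extended by Han \cite{H}. Vertices of large degree create the outliers of sparse matrices \cite{TY}, and Poisson statistics at the edge of sparse Erd\H os--R\'enyi graphs were proved in \cite{ADK}. For heavy-tailed sample correlation matrices, Li, Lin, Liu, Xie and Zhao \cite{L} recently found a staircase of first-order limits caused by stars of large entries, with Poisson limits at the steps. Theorem 2 is an analogue of their result, and we prove it by the method of \cite{H}.

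The main new statement is Theorem 1. In \cite{S,ABP,D,H} the top eigenvalues are separated by gaps comparable with their size, so a first-order approximation gives their law. Here a power of $n$ stars crowd below the same limit, and they have to be resolved on the polynomially small scale $\vep_n$. To our knowledge, the fluctuations of the extreme eigenvalues of (1.1) had not been determined anywhere in the range (1.4).

\section{Proof of Theorems 1 and 2}

The plan is as follows. The large entries of $X$ form a forest of small trees. Among these trees, the stars with $D$ nearly maximal edges have the greatest norm. After their vertices are deleted, the spectrum stays a fixed distance below $\ell_n$, so the Schur complement reduces the problem to a matrix indexed by the stars. We do not bound the interaction between the stars in the operator norm. Instead we weight it by the distance of each star from the spectral parameter, and average over the entries on the stars. This works because there are far fewer than $\sqrt n$ of them.

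We write $C$ for constants independent of $n$, and ``w.h.p.'' for ``with probability tending to one''. Let $Y=X_{12}^2$. By (1.3),
$$
\Pr\{Y>y\}\le C\,\frac pn\,y^{-\rho}\quad(y>0),\qquad n\,\E Y^r\le C_r\,p\quad(r>\rho).
\eqno(2.1)
$$
Moreover, if $y_nU_n^2\to\infty$, then uniformly on $[y_n,1)$ the density of $Y$ is
$$
(1+o(1))\,\frac{\rho p}n\,y^{-\rho-1}.
\eqno(2.2)
$$

\subsection{Construction of the cores}

\subsubsection{The forest of large entries}

Put $q=(\ln n)^{-3}$ and $B_{ij}=X_{ij}{\bf 1}\{|X_{ij}|>q\}$. The nonzero entries of $B$ form a random graph with edge probability at most $p'/n$, where $p'=Cpq^{-\a}=n^{-\k+o(1)}$. The mean number of its loops and cycles is at most $\sum_{l\ge1}(p')^l\to0$. The mean number of its subtrees with $e$ edges is $O(n(p')^e)$. Therefore w.h.p. the graph is a forest with $o(n)$ edges, and every component has at most $1/\k$ edges.

The spectrum of a weighted tree is symmetric and does not depend on the signs of the weights. The trace of the square of its matrix thus shows that
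$$
\hbox{the squares of its positive eigenvalues sum to }\ \sum\nolimits_eX_e^2 .
\eqno(2.3)
$$

Fix $y_0\in(0,1)$. Let $N(y_0)$ be the number of stars with $D$ edges, each having $X_e^2>y_0$. Its mean is of order $np^D$, which tends to infinity. Two stars with $e\ge1$ common edges have at least $e+1$ common vertices. So the variance divided by the squared mean is at most $C\sum_{e=1}^D(np^e)^{-1}\to0$, and
$$
N(y_0)/\E N(y_0)\to1\quad\hbox{in probability.}
\eqno(2.4)
$$

\subsubsection{The norm to first order}

{\bf Lemma 1.} {\it $\|X\|=f(\|B\|)+o(1)$ in probability. If a set of indices $I$ is determined by $B$, then the principal submatrices satisfy $\|X_{II}\|\le f(\|B_{II}\|)+o(1)$ in probability.}

\vs
{\it Proof.} We use the resampling of \cite{A,H}. Let $S_{ij}=X_{ij}$ if $|X_{ij}|\le q$. Otherwise let $S_{ij}$ be a fresh sample from the law of $X_{12}$ given $|X_{12}|\le q$. Then $S$ is independent of $B$. Its entries with $i\le j$ are i.i.d., centered and bounded by $q$, with variance $\bar\s^2/n$, where $\bar\s\to\s$. Since the forest has bounded degrees, $\|X-S-B\|\le Cq$ w.h.p. Up to this error, $X_{II}$ is a submatrix of $S+B'$, where $B'$ is $B_{II}$ completed by zeros. We condition on a typical $B$.

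We need the following case of the edge universality bound of Brailovskaya and van Handel \cite[Section 2.2.1]{BH}. Let $B'$ be deterministic, and let $S^G$ be the centered Gaussian matrix with the covariance of $S$. Then, with probability at least $1-ne^{-t}$,
$$
\big|\l_{\max}(S+B')-\E\l_{\max}(S^G+B')\big|\le C\big(\bar\s\sqrt{t/n}+q^{1/3}\bar\s^{2/3}t^{2/3}+qt\big).
$$
For $t=2\ln n$ the right side tends to zero. With a further error $o(1)$ we replace $S^G$ by $\s W$, where $W$ is a GOE matrix with off-diagonal variance $1/n$.

Let $\theta=\|B'\|$, and let $P$ project on the $o(n)$ coordinates that support $B'$. Then $B'\le\theta P$. For unit vectors $u,u'$ we have $\E(\langle u,Wu\rangle-\langle u',Wu'\rangle)^2\le4|u-u'|^2/n$. With a standard Gaussian vector $g$, the Sudakov--Fernique inequality gives
$$
\E\l_{\max}(\s W+B')\le\E\max_{|u|=1}\Big(\theta|Pu|^2+\frac{2\s\langle g,u\rangle}{\sqrt n}\Big)\le\max_{0\le w\le1}\big(\theta(1-w^2)+2\s w\big)+o(1).
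$$
The last maximum equals $f(\theta)$. The same argument applies to $-X$, and the upper bounds follow.

For the lower bound take $B'=B$. Compress $\s W+B$ to the span of $\ker P$ and a top eigenvector of $B$. The result is a GOE matrix of dimension $n-o(n)$ with a rank one deformation of size $\theta$. Its largest eigenvalue is $f(\theta)+o(1)$ in probability \cite{CDF}, and in mean by Gaussian concentration. This is uniform in bounded $\theta$, since both sides are $1$-Lipschitz in $\theta$. $\Box$

\vs
{\it Proof of Theorem 2.} By Lemma 1 it suffices to find the limit of $\|B\|$. Taking $y_0$ close to $1$ in (2.4), we get $\|B\|\ge\sqrt D-o(1)$ in probability. If $1/\k$ is not an integer, the components have at most $D$ edges, and $\|B\|\le\sqrt D$ by (2.3).

Let $1/\k=D+1$ and $t>\sqrt D$. W.h.p., $\|B\|>t$ holds exactly when some tree with $D+1$ edges has norm greater than $t$. By (2.3), every edge of such a tree has $X_e^2>t^2-D$. By (2.2), the mean number of these trees tends to the right side of (1.6). In the factorial moments of this number, a tuple of distinct trees that are not vertex-disjoint has a union with a component of at least $D+2$ edges. Such tuples contribute $O(np^{D+2})\to0$. So the number is asymptotically Poisson, and (1.6) follows. $\Box$

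\subsubsection{The cores and their complement}

From now on the hypotheses of Theorem 1 are in force, and $\vep=\vep_n$. Since $D\k<1<(D+1)\k$, we have $0<1-D\k<\min(\k,1/2)$. As $b_n$ is of order $n^{1-D\k}$,
$$
b_n\to\infty,\qquad b_np\to0,\qquad b_n^2\,n^{-1}\ln^2n\to0,\qquad b_n^{-1}\le\vep\to0.
\eqno(2.5)
$$
In case (F) the last inequality follows from $b_n^{-1}\ll p^{1/\rho}\ll\vep$; each of these two relations is equivalent to $\k<\rho/(\rho+1)$. In case (S) we have $2p\vep^{-\rho}=h$. In all cases (2.5) gives $p+n^{-1/2}=o(\vep)$.

Call an edge or a loop {\it high} if $X_e^2>3/4$. A {\it core} is a component of the graph of high edges that is a star with exactly $D$ edges. Let $N$ be the number of cores, $J$ the set of their vertices and $I$ the complement of $J$. W.h.p. the cores are components of the forest of $B$, and $N=N(3/4)$. By (2.4), $N$ is of order $b_n$.

Any other component of the forest has squared norm at most $D-1/4$. This follows from (2.3) if it has fewer than $D$ edges, or has an edge that is not high. Otherwise it is not a star, so it contains an induced path on four vertices. Raising all weights to $1$ does not decrease the norm. After that, interlacing shows that the second eigenvalue is at least $(\sqrt5-1)/2>1/2$, and (2.3) applies again.

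Since $D>\s^2$, we can fix $L$ with $f(\sqrt{D-1/4})<L<f(\sqrt D)$. By Lemma 1, w.h.p.
$$
\|X_{II}\|\le L,\qquad\|X\|\le C.
\eqno(2.6)
$$

Let $\CF$ be the $\s$-algebra generated by the graph of high edges and by $X_{II}$. We write $\Pr'$ and ${\bf E}'$ for conditioning on $\CF$. Under $\Pr'$, the entries $X_{ij}$, $i\le j$, with an index in $J$ are independent and symmetric. Those on the edges of the cores have the law of $X_{12}$ given $Y>3/4$. All the others have the law of $X_{12}$ given $Y\le3/4$. The variance $\tau$ of the latter law satisfies
$$
n\tau=\s_n^2+O(p).
\eqno(2.7)
$$
Every estimate under $\Pr'$ below holds uniformly on an $\CF$-measurable event of probability $1-o(1)$.

\subsection{Weights of the cores}

For a core $\CQ$ put
$$
\chi_\CQ=\sum_{e\in\CQ}(1-X_e^2),\qquad Z_\CQ=\sum_{i\in\CQ}\sum_{l\in I}(X_{il}^2-\tau),
$$
where $e$ runs over the edges of $\CQ$ and $i$ over its vertices. The {\it weight} of $\CQ$ is
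$$
T_\CQ=D-\chi_\CQ\quad\hbox{if }D\ge2,\qquad T_\CQ=1-\chi_\CQ+Z_\CQ\quad\hbox{if }D=1.
$$
Under $\Pr'$ the weights are i.i.d., and $\chi_\CQ$ is independent of all entries off the edges of $\CQ$. We omit the index $\CQ$ when one core is considered. The density $g_n$ of $\chi$ is a $D$-fold convolution. By (2.2) and (2.4),
$$
Ng_n(t)\le Cb_nt^{D-1}\ \ (t>0),\qquad Ng_n(t)=(1+o(1)+O(t))\,Db_nt^{D-1}\ \ (0<t<\tfrac14).
\eqno(2.8)
$$

We first collect some facts about heavy-tailed sums. The last one is the classical principle of one large summand (cf. \cite{He}).

\vs
{\bf Lemma 2.} {\it Let $Y_1,\dots,Y_m$, $m\le2n$, be independent with the law of $Y$ given $Y\le3/4$. Let $\Sigma=\sum_lc_l(Y_l-\tau)$, where $|c_l|\le C$.

(i) $\E|\Sigma|^r\le Cp$ for $r\in[1,2]$ with $r>\rho$.

(ii) If $\rho>1$, then $\Pr\{|\Sigma|>t\}\le C\bar c\,p\,t^{-\rho}$ for all $t>0$, where $\bar c=n^{-1}\sum_l|c_l|^\rho$.

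(iii) Let $c_l=1$ and $m/n\to2$. In case (S), $\E(\Sigma/\vep-x)_+\to\E(\CS-x)_+$. In case (F), $\E(\Sigma-x\vep)_+=(2+o(1))\,p\,(x\vep)^{1-\rho}/(\rho-1)$ for $x>0$.}

\vs
{\it Proof.} For independent centered variables and $1\le r\le2$ one has $\E|\sum\eta_l|^r\le2\sum\E|\eta_l|^r$ \cite{BE}. With (2.1) this gives (i).

Let $1<\rho<2$ and $V_l=c_lY_l$. Integration of (2.1) gives
$$
\sum_l\E V_l^2{\bf 1}\{|V_l|\le t\}\le C\bar c\,p\,t^{2-\rho},\qquad\sum_l\E|V_l|{\bf 1}\{|V_l|>t\}\le C\bar c\,p\,t^{1-\rho}.
\eqno(2.9)
$$
Split each $V_l$ at the level $t$ and center both parts. The inequalities of Chebyshev and Markov then give (ii).

In case (S), (2.2) gives $m\,\Pr\{Y_1>y\vep\}\to hy^{-\rho}$ for every $y>0$. By (2.9), the summands below $\d\vep$ contribute $O(\d^{2-\rho})$ to the variance of $\Sigma/\vep$, and those above $\vep/\d$ contribute $O(\d^{\rho-1})$ in $L^1$. Hence the characteristic function of the centered sum $\Sigma/\vep$ tends to that of $\CS$. Part (ii) provides uniform integrability.

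In case (F), let $t=y\vep$ with $y>0$ fixed. Then $u:=pt^{-\rho}\to0$. Fix a small $\d$ and write $\Sigma=\Sigma_1+\Sigma_2-\E\Sigma_2$, where $\Sigma_2=\sum_lY_l{\bf 1}\{Y_l>\d t\}$. Put $\d'=\d^{(2-\rho)/3}$. By (2.9), $\E\Sigma_2=o(t)$ and $\Pr\{|\Sigma_1|>\d't\}\le C\d'u$. The probability that $\Sigma_2$ has two nonzero terms is $O(u^2)$. Finally, $\Pr\{\max_lY_l>wt\}=(2+o(1))uw^{-\rho}$ for fixed $w>0$. Thus $\Pr\{\Sigma>t\}=(2+O(\d')+o(1))u$, and $\d$ is arbitrary. We integrate over $y>x$, using (ii) for domination. $\Box$

\vs
In case (W) with $D=1$ we have $\k/(1-\k)>\max(1,\rho)$. Choose $r\le2$ strictly between these two numbers. Then (i) gives
$$
b_n\,\E|\Sigma|\le Cn^{1-\k-\k/r}\to0\qquad\hbox{(case (W), $D=1$).}
\eqno(2.10)
$$

Let $x_1^{(n)}\ge x_2^{(n)}\ge\dots$ be the ordered values of $(T_\CQ-D)/\vep$.

\vs
{\bf Lemma 3.} {\it The vector $(x^{(n)}_1,\dots,x^{(n)}_k)$ converges in distribution to the $k$ largest points of the Poisson process of Theorem 1.}

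\vs
{\it Proof.} The function $\Lambda$ is continuous. It tends to $0$ at $+\infty$ and to infinity at the left end of the admissible set. The weights are conditionally i.i.d., so it suffices to show that
$$
N\,\Pr'\{T>D+x\vep\}\to\Lambda(x)
\eqno(2.11)
$$
for admissible $x$. For $D\ge2$ this follows from (2.8) and $b_n\vep^D=1$.

For $D=1$ the event in (2.11) is $\{\chi<Z-x\vep\}$. Put $t_n=\sqrt{b_np}+\vep\to0$. By Lemma 2(i) with $r=2$,
$$
b_n\,{\bf E}'\big[(Z-x\vep)_+{\bf 1}\{Z>t_n\}\big]\le Cb_np/t_n\to0 .
$$
We use the first part of (2.8) when $Z>t_n$ and the second when $Z\le t_n$. The left side of (2.11) then equals $(1+o(1))\,b_n{\bf E}'(Z-x\vep)_++o(1)$. This tends to $\Lambda(x)$ by (2.10) in case (W), and by Lemma 2(iii) in cases (S) and (F). $\Box$

\subsection{Reduction to the cores}

Fix an admissible $x$ and put
$$
\theta=\theta(x)=\sqrt{D+x\vep},\qquad\l=\l(x)=\theta+\s_n^2/\theta=\ell_n+\g\vep\,(x+o(1)).
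$$
By (2.6), w.h.p. the matrix $G=(\l-X_{II})^{-1}$ is positive definite and $\|G\|\le C$.

\subsubsection{The resolvent outside the cores}

{\bf Lemma 4.} {\it In probability,}
$$
\frac1n\T G=\frac1\theta+o(\vep),\qquad\frac1n\T G^2\to\frac1{D-\s^2},\qquad\frac1n\sum_{l\in I}|\theta G_{ll}-1|^2\to0.
$$

{\it Proof.} Let $\phi(y)$ be $(\l-y)^{-1}$ times a fixed smooth cutoff that equals $1$ on $[-L,L]$ and has compact support in $(-f(\sqrt D),f(\sqrt D))$. Each derivative of $\phi$ is bounded uniformly in large $n$. By (2.6) and interlacing, w.h.p.
$$
\T G=\T\phi(X_{II})=\T\phi(X)+O(|J|),\qquad|J|=o(\sqrt n).
$$

By Duhamel's formula, the $j$-th derivative of $\T e^{{\rm i}tX}$ in one independent entry is at most $2|t|^j$ in modulus. Fourier inversion shows that the first four derivatives of $\T\phi(X)$ in one entry are bounded. The Efron--Stein inequality therefore bounds the variance of $\T\phi(X)$ by $Cn^2\E Y=O(n)$.

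Next replace the entries one by one by centered Gaussian variables of the same variance. Three moments match, so $\E\T\phi(X)$ changes by at most $Cn^2\E Y^2\le Cnp$. The mean spectral distribution function of a normalized Gaussian Wigner matrix is uniformly within $O(n^{-1/2})$ of that of the semicircle law $\mu$ on $[-2,2]$ \cite[Chapter 8]{BS}. Since $2\s_n<L$ and $\theta>\s_n$, we have $\int\phi(\s_ny)\,d\mu(y)=1/\theta$. Thus $n^{-1}\T G-1/\theta$ is of order $p+n^{-1/2}=o(\vep)$ in probability. The same argument for $\phi^2$ gives the second claim, because $\int\phi(\s_ny)^2d\mu(y)=(\theta^2-\s_n^2)^{-1}$.

For the third claim, note that $n\E Y\to\s^2$ and $n\E Y^r\to0$ for $r\ge2$. So in the expansions of $\E(X^j)_{11}$ and $\E[(X^j)_{11}]^2$ over even walks, only trees with every edge passed twice survive. Hence $(X^j)_{11}\to\int(\s y)^jd\mu(y)$ in $L^2$ for each $j$. Polynomial approximation and (2.6) give $\phi(X)_{11}-1/\theta\to0$ in probability, and then in $L^2$ since $\phi$ is bounded. The diagonal entries have the same law, so $n^{-1}\sum_l|\theta\phi(X)_{ll}-1|^2\to0$ in mean. It remains to use the inequality
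$$
\|\phi(X)-\phi(X_{II}\oplus0)\|_\HS^2\le\|\phi'\|_\infty^2\|X-X_{II}\oplus0\|^2_\HS\le C|J|\,\|X\|^2=o(n).\quad\Box
$$

\subsubsection{Decoupling of the cores}

Since $G>0$, the number of eigenvalues of $X$ above $\l$ equals the number of negative eigenvalues of the Schur complement
$$
M=M(\l)=\l-X_{JJ}-X_{JI}GX_{IJ}.
$$
For $i\in J$ put $z_i=\sum_{l\in I}G_{ll}(X_{il}^2-\tau)$. Let $X_\CQ$ be the matrix on the vertices of $\CQ$ that retains only the entries on the edges of $\CQ$. Define
$$
M_\CQ=\theta-X_\CQ-{\rm diag}(z_i)_{i\in\CQ},\qquad M_0=\bigoplus_\CQ M_\CQ,\qquad H=|M_0|+\vep,
$$
where $|M_0|=(M_0^2)^{1/2}$. We write the smallest eigenvalue of $M_\CQ$ as $\theta-\nu_\CQ$, and put $\bar z_\CQ=\max_{i\in\CQ}|z_i|$. Lemma 2(i) and Weyl's inequality give
$$
{\bf E}'\bar z_\CQ^2\le Cp,\qquad\big|\nu_\CQ-\sqrt{D-\chi_\CQ}\,\big|\le\bar z_\CQ.
\eqno(2.12)
$$
As $Np\to0$, we have $\max_\CQ\bar z_\CQ\to0$ in probability. So the event $\Omega=\{\max_\CQ\bar z_\CQ\le1/100\}$ holds w.h.p. On $\Omega$, all eigenvalues of $M_\CQ$ except the smallest exceed $1/2$.

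\vs
{\bf Lemma 5.} {\it $\omega:=\|H^{-1/2}(M-M_0)H^{-1/2}\|\to0$ in probability.}

\vs
{\it Proof.} We have $M-M_0=(\s_n^2/\theta-\tau\T G)-R$, where
$$
R_{ij}=X_{ij}{\bf 1}\{ij\hbox{ is not an edge of a core}\}+\sum_{l,l'\in I:\ (i,l)\ne(j,l')}X_{il}G_{ll'}X_{jl'}.
$$
The scalar term is $o(\vep)$ by (2.7) and Lemma 4. It is negligible because $H\ge\vep$. By independence and symmetry of the entries,
$$
{\bf E}'R_{ij}^2\le\tau+2\tau^2\T G^2\le C/n.
\eqno(2.13)
$$

Now condition on $\CF$ and on all entries off the edges of the cores. This determines $R$, the $z_i$ and $\Omega$, and it leaves the $\nu_\CQ$ independent. Consider a core with center $\z$ and leaves $\xi_j$, and let $y_j=X_{\z\xi_j}^2$. (For $D=1$ either vertex serves as the center.) On $\Omega$ we have $4/5\le\nu_\CQ\le C$, and $\nu=\nu_\CQ$ satisfies
$$
\nu-z_\z=\sum_{j=1}^D\frac{y_j}{\nu-z_{\xi_j}},\qquad
\frac{\partial\nu}{\partial y_1}=\frac{(\nu-z_{\xi_1})^{-1}}{1+\sum_jy_j(\nu-z_{\xi_j})^{-2}}\ge\frac1C.
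$$
By (2.2) the conditional density of $y_1$ is bounded, and therefore so is that of $\nu_\CQ$. This is an estimate of Wegner's type \cite{We}. For $\Delta_\CQ=\vep+|\theta-\nu_\CQ|$, the conditional means of $\Delta_\CQ^{-1}$ and $\Delta_\CQ^{-2}$ are thus at most $C\ln n$ and $C/\vep$.

On $\Omega$, the block of $H$ on $\CQ$ is at least $\Delta_\CQ/C$. Hence
$$
\|H^{-1/2}RH^{-1/2}\|_\HS^2\le C\sum_{\CQ,\CQ'}\frac{\|R_{\CQ\CQ'}\|_\HS^2}{\Delta_\CQ\Delta_{\CQ'}}.
$$
We average first over the entries on the cores and then use (2.13). This gives
$$
{\bf E}'\big[{\bf 1}_\Omega\|H^{-1/2}RH^{-1/2}\|_\HS^2\big]\le\frac Cn\Big(N^2\ln^2n+\frac N\vep\Big)\le\frac{Cb_n^2\ln^2n}n,
$$
which tends to zero by (2.5). $\Box$

\vs
By the definition of $\omega$, we have $M_0-\omega H\le M\le M_0+\omega H$. The outer matrices have the eigenvalues $t\mp\omega(|t|+\vep)$, where $t$ runs over the spectrum of $M_0$. Counting the negative ones when $\omega\le1/2$, we find that w.h.p.
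$$
\#\{\CQ:\nu_\CQ>\theta+2\omega\vep\}\ \le\ \#\{j:\l_j>\l\}\ \le\ \#\{\CQ:\nu_\CQ>\theta-2\omega\vep\}.
\eqno(2.14)
$$

\subsubsection{Comparison with the weights}

{\bf Lemma 6.} {\it Let $x'$ be admissible and $\theta'=\theta(x')$. W.h.p., for every core $\CQ$ the inequality $\nu_\CQ>\theta'$ holds if and only if $T_\CQ>D+x'\vep$.}

\vs
{\it Proof.} Put $t=x'\vep$. Call a core {\it bad} if $\bar z\le1/100$ and exactly one of the two inequalities holds. It suffices to show that the conditional mean number of bad cores tends to zero.

Let $D\ge2$. By (2.12), a bad core has $|\chi+t|\le C\bar z$. By (2.8) and (2.12), the mean number of bad cores is at most
$$
Cb_n{\bf E}'\big[\bar z(\vep+\bar z)^{D-1}{\bf 1}\{\bar z\le1\}\big]\le C\big(b_n^{1/D}\sqrt p+b_np\big)\le C\sqrt{b_np}\to0.
$$

Let $D=1$, and let $\z,\xi$ be the vertices of the core. When $\bar z\le1/100$, the inequality $\nu>\theta'$ is equivalent to $(\theta'-z_\z)(\theta'-z_\xi)<1-\chi$, that is, to
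$$
\chi<Z+Z'-z_\z z_\xi-t,\qquad Z'=\sum_{i\in\CQ}\sum_{l\in I}(\theta'G_{ll}-1)(X_{il}^2-\tau).
$$
The inequality for the weight reads $\chi<Z-t$. We have $b_n{\bf E}'|z_\z z_\xi|\le Cb_np\to0$. So by (2.8), the mean number of bad cores is at most
$$
Cb_n{\bf E}'\big|(Z+Z'-t)_+-(Z-t)_+\big|+o(1).
\eqno(2.15)
$$
In case (W) this tends to zero by (2.10). In the other two cases, Lemma 4 shows that Lemma 2(ii) applies to $Z'$ with $\bar c=o(1)$. In case (S) we get ${\bf E}'|Z'|\le C(\bar cp)^{1/\rho}=o(1/b_n)$, as required. In case (F) we have $t>0$, and for $0<\d<1/2$,
$$
\big|(Z+Z'-t)_+-(Z-t)_+\big|\le\d t\,{\bf 1}\{Z>t/2\}+|Z'|\,{\bf 1}\{|Z'|>\d t\}.
$$
By Lemma 2(ii), the mean of the right side is at most $C(\d+\bar c\,\d^{1-\rho})\,p\,t^{1-\rho}$. The factor $b_np\,t^{1-\rho}$ is bounded and $\d$ is arbitrary, so (2.15) tends to zero. $\Box$

\subsection{Eigenvalues and eigenvectors}

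Combine (2.14) with Lemma 5 and with Lemma 6 for $x'=x\pm\d$. For every admissible $x$ and every small $\d>0$, we obtain w.h.p.
$$
\#\{j:x_j^{(n)}>x+\d\}\ \le\ \#\{j:\l_j>\l(x)\}\ \le\ \#\{j:x_j^{(n)}>x-\d\}.
$$
By Lemma 3, $x_k^{(n)}$ is tight in the admissible set. We apply the last inequalities on a finite grid of mesh $\d$ and then let $\d\to0$. The result is
$$
\frac{\l_k-\ell_n}{\g\vep}-x_k^{(n)}\to0\quad\hbox{in probability.}
\eqno(2.16)
$$
Together with Lemma 3, this proves (a). The matrix $-X$ has the same law as $X$, and it has the same cores and weights. So (2.16) also holds with $-\l_{n+1-k}$ in place of $\l_k$. This proves (b).

To prove (c), let $\CQ_k$ be the core with the $k$-th largest weight. Take a large compact admissible interval and a small $\d$. By Lemma 3, outside an event of arbitrarily small probability, $x^{(n)}_k$ lies in this interval and is at distance at least $\d^{1/4}$ from all other $x^{(n)}_j$. The conclusions of Section 2.3 hold w.h.p. at all points of a grid of mesh $\d$ in the interval. We use them at the grid point $x$ nearest to $x^{(n)}_k$. By (2.16), $|\l-\l_k|\le C\d\vep$. Here and below $C$ does not depend on $\d$.

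Let $u$ be the restriction of $\psi$ to $J$. The eigenvalue equation gives
$$
M(\l_k)u=0,\qquad\psi|_I=(\l_k-X_{II})^{-1}X_{IJ}u.
\eqno(2.17)
$$
In particular $u\ne0$. By (2.6), $\|M(\l)-M(\l_k)\|\le C\d\vep$, so $|Mu|\le C\d\vep|u|$. Put $w=H^{1/2}u$. Since $H\ge\vep$, Lemma 5 gives w.h.p.
$$
|H^{-1}M_0w|\le|H^{-1/2}Mu|+\omega|w|\le C\d|w|.
$$
Let $\Pi$ be the spectral projection of $M_0$ on $[-\sqrt\d\,\vep,\sqrt\d\,\vep]$. On the range of $1-\Pi$ we have $|H^{-1}M_0|\ge\sqrt\d/2$. Hence $|(1-\Pi)w|\le C\sqrt\d\,|\Pi w|$ for small $\d$. The eigenvalues of $H$ are smaller on the range of $\Pi$ than on its complement, so also
$$
|(1-\Pi)u|\le C\sqrt\d\,|\Pi u|.
$$

The range of $\Pi$ is spanned by the lowest eigenvectors of those $M_\CQ$ for which $|\nu_\CQ-\theta|\le\sqrt\d\,\vep$. Lemma 6 with $x'=x\pm3\sqrt{D\d}$ shows that $\CQ_k$ is the only possible such core. By (2.12), both $\bar z$ and $\chi$ are $o(1)$ for this core. Its entries therefore tend to $\pm1$, and the lowest eigenvector of $M_{\CQ_k}$ has the squared coordinates $1/2+o(1)$ at the center and $1/(2D)+o(1)$ at the leaves. The same is true of $u/|u|$ up to an error $O(\sqrt\d)$.

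It remains to find $|u|$. The second moment bounds (2.12) and (2.13), with $G^2$ in place of $G$, give
$$
{\bf E}'\big\|X_{JI}G^2X_{IJ}-\tau\T G^2\big\|^2_\HS\le C(Np+N^2/n)\to0.
$$
By (2.17), (2.7) and Lemma 4,
$$
1=|\psi|^2=|u|^2\Big(1+\frac{\s^2}{D-\s^2}+o(1)\Big),
$$
so $|u|^2\to1-\s^2/D$. Since $\d$ is arbitrary, (c) follows. This completes the proof of Theorem 1.

\section{Concluding remarks}

Let us return to the level $U_n=c\sqrt n$, which is singled out in the last section of \cite{K} as the critical one for the spectral norm. Let $2<\a<4$, with $2/(\a-2)$ not an integer. Then $D=\lfloor2/(\a-2)\rfloor$, and Theorem 2 says that in probability
$$
\|\hat A^{(n)}\|\to\begin{cases}2v,& c^2D\le v^2,\\[1mm] c\sqrt D+\dfrac{v^2}{c\sqrt D},& c^2D>v^2.\end{cases}
\eqno(3.1)
$$
So the quantity (1.2) decides whether the norm leaves the edge of the semicircle, once $D$ is taken to be the size of the largest star that is really present. It was suggested in \cite{BBP} that entries smaller than $v\sqrt n$ do not move the largest eigenvalue. Formula (3.1) with $v/\sqrt D<c<v$ shows that this cannot hold for $\a<3$.

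When $c^2D>v^2$, Theorem 1 gives the following fluctuations of the norm:
$$
\begin{array}{lll}
\hbox{range}&\hbox{order of }\vep_n&\hbox{limit law}\\[1mm]
2+\frac2{D+1}<\a<2+\frac2D,\ \ D\ge2\quad&n^{\a/2-1-1/D}&\hbox{Weibull of index }D\\[1mm]
3<\a<1+\sqrt5&n^{-2(\a-3)/(\a-2)}\quad&\hbox{Fr\'echet of index }\a/2-1\\[1mm]
\a=1+\sqrt5&n^{-(3-\sqrt5)/2}&\exp\{-\E(\CS-x)_+\}\\[1mm]
1+\sqrt5<\a<4&n^{\a/2-2}&\hbox{Weibull of index }1
\end{array}
$$
The transition reflects the two random terms of the weight $1-\chi+Z$. In case (W), the leading core is the one whose entries are closest to the truncation level. In case (F), it is a core with one further, moderately large entry attached to it. Integrating over $\chi$ lowers the tail index of this entry's square from $\a/2$ to $\a/2-1$.

Since $\|X\|^{2s}\le\T X^{2s}\le n\|X\|^{2s}$, the law (1.5) also holds for $(\T X^{2s})^{1/2s}$ whenever $s\vep_n/\ln n\to\infty$. Under the hypotheses of Theorem 1, the cores thus govern the typical values of these high traces.

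We have not determined the fluctuations when $\b=1/2$ and $c^2D\le v^2$. In that case the cores are not separated from the rest of the spectrum, and the reduction of Section 2.3 is not available. Hermitian matrices and non-symmetric laws are not treated here.

\end{document}
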